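# Sharp Regret Bounds for Experts Partitioned by Arbitrary Random Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastically partitioning experts problem, the experts are the cells cut out of a $d$-dimensional set by axis-parallel hyperplanes through i.i.d. points, and the losses are adversarial. The published bound on the expected regret is $O(\sqrt{2^dT\ln T})$. We remove the geometry from this problem and determine the minimax regret. Each round applies an arbitrary partition, drawn from an unknown distribution, to an arbitrary set. If at most $N$ cells are ever created, the minimax regret is
$$\Big(\frac12+o(1)\Big)\ln N\,\sqrt{\frac{T}{\ln\ln N}}$$
as first $T$ and then $N$ grows. More generally, we find its order for every bound on the number of parts of a cut and on the dimension of the cuts, and its leading constant in the main regimes. One algorithm attains all the upper bounds. It needs only exchangeable cuts, and its regret has exponential tails. In the original model its expected regret is at most $(1+o(1))\sqrt{(dT/2)\ln T}$. For fixed $d$, this remains true when the hyperplanes have arbitrary random orientations.

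## 1. Introduction

In prediction with expert advice, a learner picks a distribution $\boldsymbol p_t$ over $N$ experts in each of $T$ rounds. It then pays $\langle \boldsymbol p_t,\boldsymbol l_t\rangle$ for a loss vector $\boldsymbol l_t\in[0,1]^N$ chosen by an adversary. The regret $R_T$ is the learner's total payment minus the total loss of the best expert. Hedge guarantees $R_T\le\sqrt{(T/2)\ln N}$, and the constant is optimal when first $T$ and then $N$ tends to infinity (Cesa-Bianchi and Lugosi, 2006).

With stochastically partitioning experts (Anonymous, 2024; Datta et al., 2025), the set of experts grows. Each round cuts a subset of $\mathbb R^d$ along the $d$ axis-parallel hyperplanes through a random point. The cells are the experts, and a new cell inherits the past losses of its parent. The main theorem of those papers bounds the expected regret by $O(\sqrt{2^dT\ln T})$. Its proof uses the order of the points along each axis.

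In this paper the cuts are arbitrary. We assume only that each has at most $M$ parts, that together they create at most $N$ cells, and that their graph dimension (defined in Section 2) is at most $D$. The choices $M=N$ and $D=\log_2N$ impose no restriction. Put
$$\kappa=\max\Big\{\frac{\ln N}{D},\ \ln M\Big\},\qquad 
\Psi=\ln N+\frac{\ln M\,\big(\ln N-\frac12\ln M\big)}{\ln(e+\kappa)}. \tag{1}$$
Our main result, Theorem 11, shows that for all $N,M,D$ and large $T$ the minimax regret has order $\sqrt{T\Psi}$. It also gives the following values, each up to a factor $1+o(1)$.

| Cuts | Minimax regret |
|---|---|
| arbitrary, $N\to\infty$ | $\frac12\ln N\sqrt{T/\ln\ln N}$ |
| at most $M$ parts, $M\to\infty$ | $\sqrt{\frac T2\,\frac{\ln M}{\ln\ln M}\,(\ln N-\frac12\ln M)}$ |
| fixed $D$, $\ln M=o(\ln N)$ | $\sqrt{\frac T2\,\big(1+\frac{\ln M}{\ln\ln N}\big)\ln N}$ |
| two parts, $D=o(\ln N)$ | $\sqrt{\frac T2\ln N}$ |

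For fixed $D$, the learner therefore matches the bound for $N$ experts given in advance exactly when $M=(\ln N)^{o(1)}$.

The upper bound (Theorem 5) holds for every $T$, even if the adversary sees all the cuts beforehand. The lower bounds (Theorem 10) use an adversary that sees no future cut. As in the classical result, they let $T$ tend to infinity first. We do not address running time.

### 1.1. Motivation

The original model comes from deciding whether a device should accept a local classification or offload the sample (Moothedath et al., 2023). A decision rule is a threshold on a confidence score, so each sample divides the rules into those that accept it and those that offload it. Any parametrized family of rules is divided in this way, according to the action each rule takes on the sample. Linear rules in several scores give oblique hyperplanes. Rules that choose among $M$ servers give cuts with $M$ parts. Neither case has the ordered structure on which the original proof rests.

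### 1.2. Related Work

Gofer et al. (2013) introduced branching experts. When an adversary controls the branching, the regret with $N$ final experts can be of order $\sqrt{TN}$. For random axis-parallel cuts, Datta et al. (2025) prove the expected bound quoted above. With a second algorithm they obtain regret $O(\ln T\sqrt{T\ln T})$ with probability $1-T^{-c}$.

The closest technique is that of Wu and Szpankowski (2026), who sharpen the stochastic sequential covers of Wu et al. (2023). For exchangeable two-part cuts, they assign probability to the cells online so that the largest code length has expectation at most $\ln N+6D\sum_{t\le T}1/t$. Used as a prior for Hedge, this gives regret at most $\sqrt{(T/2)(\ln N+6D\ln (eT))}$. Applied to each axis, it gives the order $\sqrt{dT\ln T}$ in the original model. We therefore claim no novelty for the order of the regret with two-part cuts. Our contributions are the treatment of general partitions, the leading constants, and the matching lower bounds. Wu and Szpankowski also prove an $\Omega(\ln^2T)$ lower bound on the log-size of sequential covers of a real-valued class, which concerns approximation rather than regret with bounded losses.

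Several ingredients come from earlier work.

- Weighting a cell by the Boolean cubes that contain it is due to Wu and Szpankowski (2026). Our faces extend these cubes to more than two labels.
- Geometric weights on such sets appear in Blanchard et al. (2026), following Goel et al. (2023).
- Exposing a random order backwards and summing over the final cells is the argument of Wu et al. (2023) and Wu and Szpankowski (2026).
- Restarting on growing epochs goes back at least to Lazaric and Munos (2009).
- Lemma 1(b) is in the spirit of maximum-entropy one-inclusion prediction (Asilis et al., 2024) and leave-one-out prediction under log loss (Fogel and Feder, 2025).

## 2. Experts Partitioned by Random Cuts

Let $\mathbb B$ be a nonempty set. A *cut* is a map $C:\mathbb B\to\{0,\dots,M-1\}$. In round $t$ a cut $C_t$ is revealed, and the set of experts becomes
$$\mathcal B_t=\{(C_1(\omega),\dots,C_t(\omega)):\omega\in\mathbb B\}.$$
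Thus a cell is identified with its vector of labels, and its ancestors are the prefixes of that vector. The set $\mathcal B_0$ contains only the empty vector. The learner chooses a distribution $\boldsymbol p_t$ on $\mathcal B_t$ and then observes $\boldsymbol l_t\in[0,1]^{\mathcal B_t}$. For a cell $y$ of a later round, $l_t(y)$ denotes the loss of its ancestor in $\mathcal B_t$. The regret is
$$R_T=\sum_{t=1}^T\langle \boldsymbol p_t,\boldsymbol l_t\rangle-\min_{y\in\mathcal B_T}\sum_{t=1}^Tl_t(y).$$

A set $H$ of vectors *shatters* a set $A$ of coordinates if there is $x\in H$ such that every subset of $A$ equals $\{i\in A:z_i\ne x_i\}$ for some $z\in H$. The *graph dimension* of $H$ is the largest size of a shattered set. It is at most $\log_2|H|$, and for two labels it is the VC dimension.

Throughout, $2\le M\le N$ are integers and $1\le D\le\log_2N$ is real. The cuts are *$(N,M,D)$-bounded* if, almost surely, $|\mathcal B_T|\le N$ and $\mathcal B_T$ has graph dimension at most $D$. We assume that $\mathcal B_T$ is measurable. The learner knows $T,N,M,D$, but not the law of the cuts.

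The upper bound also covers *$d$-fold products*. Here $\mathbb B\subseteq\mathbb B^1\times\dots\times\mathbb B^d$, and each factor receives its own $(N,M,D)$-bounded sequence of cuts. The experts are the products of cells that meet $\mathbb B$. Different factors may be dependent in any way. The model above is the case $d=1$. The original model is a $d$-fold product with $(N,M,D)=(T+1,2,1)$.

With $\kappa$ from (1), set
$$\varepsilon=\frac1{4\ln^4(e+\kappa)}\le\frac14,\qquad \theta=\ln\Big(1+\frac{\varepsilon^5\kappa}4\Big),\qquad 
\zeta=\begin{cases}2\varepsilon\ln N,&M=2,\\ \min\{\ln N,\ D\ln(1+\log_2N)\},&M>2,\end{cases}$$
$$\Gamma=\ln N+\ln M+\zeta+\frac{\ln M}{\theta}\Big((1+8\varepsilon)\ln N-\frac12\ln M\Big). \tag{2}$$

The algorithm is Hedge with a prior that each cell passes on to its children. We construct the prior so that every cell keeps mass about $e^{-\Gamma}$ or more.

### 2.1. Two weightings of the cells

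In this subsection, $H\subseteq\{0,\dots,M-1\}^S$ is nonempty, has at most $N$ elements, and has graph dimension at most $D$. These properties pass to projections onto subsets of the finite coordinate set $S$. Write $x_{-i}$ for $x$ with coordinate $i$ deleted. For $G\subseteq H$, let
$$\partial_iG=\{x\in G:\text{ some }x'\in G\text{ differs from }x\text{ exactly in coordinate }i\}.$$

**Lemma 1**

*(a) Every nonempty $G\subseteq H$ satisfies $\sum_i|\partial_iG|\le|G|\log_2|G|$.*

*(b) Among the laws of a random vector $Y\in H$, a unique law $P$ maximizes $\Phi=\mathrm{Ent}(Y)+\sum_i\mathrm{Ent}(Y_i\mid Y_{-i})$, where $\mathrm{Ent}$ is Shannon entropy. This law has full support, and*
$$\sum_{i\in S}\ln\frac1{P(x_i\mid x_{-i})}\le2\ln N\qquad\text{for every }x\in H.$$

**Proof** Conditioning reduces entropy, so the chain rule gives Han's inequality
$$\sum_i\mathrm{Ent}(Y_i\mid Y_{-i})\le\mathrm{Ent}(Y). \tag{3}$$
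For $Y$ uniform on $G$, the $i$-th term is at least $\ln2\cdot|\partial_iG|/|G|$. This proves (a).

Conditional entropy is concave in the joint law and entropy is strictly concave, so $\Phi$ has a unique maximizer $P$. If $P(x)=0$, then mixing in a point mass at $x$ with weight $s$ gives value at least $(1-s)\Phi(P)+s\ln(1/s)$. This exceeds $\Phi(P)$ for small $s$, so $P$ has full support. The first-order condition now says that
$$-\ln P(x)-\sum_i\ln P(x_i\mid x_{-i})$$
does not depend on $x$. It therefore equals its mean $\Phi(P)$, which is at most $2\ln N$ by (3). ■

Define $H^\emptyset=H$ and, for nonempty $A\subseteq S$,
$$H^A=\bigcup_{i\in A}\partial_i\big(H^{A\setminus\{i\}}\big).$$
Call $A$ a *face* of $x$ if $x\in H^A$. A face $A$ has *weight* $\varepsilon^{|A|}$. Let $F(x)\ge1$ be the total weight of the faces of $x$.

**Lemma 2** *Every subset of a face of $x$ is a face of $x$. Every face has at most $D$ elements. Moreover, $\sum_{x\in H}F(x)\le Ne^{\zeta}$.*

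**Proof** We show by induction on $|A|$ that $H^A\subseteq H^{A\setminus\{j\}}$ for $j\in A$. Let $x\in\partial_i(H^{A\setminus\{i\}})$. If $i=j$, the claim is immediate. Otherwise, induction and the monotonicity of $\partial_i$ give $x\in\partial_i(H^{A\setminus\{i,j\}})\subseteq H^{A\setminus\{j\}}$.

Next, for each face $A$ of $x$, some $z\in H$ differs from $x$ exactly on $A$. Indeed, for some $i\in A$ there is $x'\in H^{A\setminus\{i\}}$ that differs from $x$ exactly at $i$, and we apply induction to $x'$. Together with closure under subsets, this shows that faces are shattered, so $|A|\le D$. It also shows that $x$ has at most $N$ faces, so $\sum_xF(x)\le N^2$.

Let $Z_k=\sum_{|A|=k}|H^A|$. By Lemma 1(a),
$$Z_k\le\sum_{|A|=k}\sum_{i\in A}\big|\partial_i(H^{A\setminus\{i\}})\big|\le Z_{k-1}\log_2N. \tag{4}$$
Hence $\sum_xF(x)=\sum_{k\le D}\varepsilon^kZ_k\le N(1+\log_2N)^D$.

For $M=2$, induction shows that $x\in H^A$ exactly when every vector agreeing with $x$ outside $A$ lies in $H$. So $H^A=\partial_i(H^{A\setminus\{i\}})$ for every $i\in A$, and the middle expression in (4) equals $kZ_k$. This gives $Z_k\le N(\log_2N)^k/k!$ and $\sum_xF(x)\le Ne^{\varepsilon\log_2N}\le N^{1+2\varepsilon}$. ■

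Let $m_i(x)\le M$ be the number of vectors in $H$ that agree with $x$ outside coordinate $i$. Define
$$\pi_i(x)=\frac{1/m_i(x)+\varepsilon P(x_i\mid x_{-i})}{1+\varepsilon},\qquad 
u_i(x)=\frac{1+\varepsilon}{\varepsilon F(x)}\sum_{\substack{A\text{ face of }x\\ i\in A}}\varepsilon^{|A|},\qquad 
a_i(x)=u_i(x)\ln\frac{1+\varepsilon}{\pi_i(x)}.$$
All these definitions commute with permutations of the coordinates. For $P$, this follows from uniqueness.

### 2.2. The algorithm

For a cell in $\mathcal B_t$, the quantities above are computed with $H=\mathcal B_t$, which the learner knows in round $t$. Note that $\pi_t$ is a probability distribution on the children of each $y\in\mathcal B_{t-1}$.

Distribute the weight of each face $A$ of $y$ among these children as follows. If $A$ is a face of exactly one child, give all of its weight to that child. Otherwise divide its weight according to $\pi_t$. Let $\tau_t(x)$ be the total weight received by the child $x$, divided by $F(y)$. Then $\tau_t$ sums to one over the children of $y$.

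> **Algorithm 1: Hedge-F**
>
> Let $T_j=\lfloor\varepsilon^jT\rfloor$ for $j\ge0$. The epochs are the nonempty intervals $(T_{j+1},T_j]$.
>
> **for** each epoch $(n,n']$, in chronological order, **do**
>
> 1. Set $\eta=\sqrt{8d\Gamma/n'}$. In each factor, give the cells of round $n$ the masses $q_n(y)=F(y)/\sum_zF(z)$.
> 2. **for** $t=n+1,\dots,n'$ **do**
>    - In each factor, set $q_t(x)=q_{t-1}(y)\,\tau_t(x)$, where $y$ is the parent of $x$.
>    - Give each expert $x$ the product $w_t(x)$ of the masses of its $d$ factor cells.
>    - Play $p_t(x)\propto w_t(x)\exp\big(-\eta\sum_{n<s<t}l_s(x)\big)$.

The next lemma shows that $a_t$ bounds the cost of round $t$ up to a telescoping term. It then bounds both the largest cost and the sum of the costs over all choices of the last coordinate. Put $J=\ln M+2\varepsilon$.

**Lemma 3** *If $x\in\mathcal B_t$ is a child of $y$, then*
$$\tau_t(x)\ge\frac{F(x)}{F(y)}e^{-a_t(x)}. \tag{5}$$
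*For every $H$ as in Section 2.1 and every $x\in H$,*
$$0\le a_i(x)\le\ln m_i(x)+2\varepsilon,\qquad \sum_ia_i(x)\le\frac{4J\ln N}{\varepsilon^2\kappa}. \tag{6}$$

**Proof** We use two facts about a set $A\subseteq[t-1]$.

First, if $A$ is a face of $x$, then it is a face of $y$. This follows by induction on $|A|$, because deleting coordinate $t$ preserves the relation of differing exactly at $i<t$.

Second, if $A$ is a face of $x$ and of another child of $y$, then $A\cup\{t\}$ is a face of $x$. This is immediate from the definition.

Among the faces $A\subseteq[t-1]$ of $x$, let $\beta$ be the total weight of those for which $A\cup\{t\}$ is also a face of $x$. Let $\alpha$ be the total weight of the others. Closure under subsets gives
$$F(x)=\alpha+(1+\varepsilon)\beta,\qquad u:=u_t(x)=\frac{(1+\varepsilon)\beta}{F(x)}\in[0,1].$$
By the two facts, $x$ receives all of the weight $\alpha$ and at least a fraction $\pi_t(x)$ of the weight $\beta$. The weighted AM–GM inequality now gives (5):
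$$\frac{F(y)}{F(x)}\tau_t(x)\ge1-u+u\,\frac{\pi_t(x)}{1+\varepsilon}\ge\Big(\frac{\pi_t(x)}{1+\varepsilon}\Big)^u.$$

In the same way, $u_i(x)\in[0,1]$ for every $i$. Since faces have at most $D$ elements, $\sum_iu_i(x)\le2D/\varepsilon$. Keeping only the first term of $\pi_i$ gives
$$a_i(x)\le u_i(x)(\ln m_i(x)+2\varepsilon).$$
This proves the first part of (6), and also $\sum_ia_i(x)\le2DJ/\varepsilon$.

Now keep only the second term of $\pi_i$. Using $\ln((1+\varepsilon)^2/\varepsilon)\le1/\varepsilon$, Lemma 1(b) and $D\le\log_2N$, we get
$$\sum_ia_i(x)\le\frac{2D}{\varepsilon^2}+2\ln N\le\frac{4\ln N}{\varepsilon^2}.$$
The smaller of the two bounds is at most $(4J/\varepsilon^2)\min\{D,\ln N/\ln M\}$, and this minimum equals $\ln N/\kappa$. ■

### 2.3. The regret bound

**Lemma 4** *Fix an epoch $(n,n']$ and a factor whose cuts are exchangeable and $(N,M,D)$-bounded. There is a random variable $X\ge0$, determined by the cuts, such that $E[e^X]\le2$ and*
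$$\max_{y\in\mathcal B_{n'}}\ln\frac1{q_{n'}(y)}\le\Gamma\Big(1+\frac{2X}{\ln N}\Big).$$

**Proof** For $y\in\mathcal B_{n'}$, write $a_t(y)$ and $m_t(y)$ for the values at its ancestor in $\mathcal B_t$. Multiplying (5) over the epoch, and using Lemma 2 and $F\ge1$, we obtain
$$\ln\frac1{q_{n'}(y)}\le\ln N+\zeta+\sum_{t=n+1}^{n'}a_t(y). \tag{7}$$

*Step 1: few rounds are expensive.* Put
$$c_t(y)=\min\Big\{1,\frac{a_t(y)}{\varepsilon J}\Big\},\qquad c(y)=\sum_{t=n+1}^{n'}c_t(y).$$
By exchangeability, we may fix the set $\mathcal B_{n'}$ and let its coordinates arrive in a uniformly random order $\sigma$. Fix also an element $y$ of this set.

Condition on $\sigma(t+1),\dots,\sigma(n')$. This determines $c_s(y)$ for $s>t$ and the set $S$ of the first $t$ coordinates, and $\sigma(t)$ is uniform on $S$. Apply (6) to the projection onto $S$. Since $e^{\theta c}\le1+(e^\theta-1)c$ on $[0,1]$,
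$$E\big[e^{\theta c_t(y)}\mid\sigma(t+1),\dots,\sigma(n')\big]\le1+\frac{e^\theta-1}{t}\cdot\frac{4\ln N}{\varepsilon^3\kappa}=1+\frac{\varepsilon^2\ln N}{t}.$$
The epochs satisfy $n+1>\varepsilon n'$, so $\sum_{t=n+1}^{n'}1/t\le1/\varepsilon$. Taking these conditional expectations in turn for $t=n+1,\dots,n'$ gives $E[e^{\theta c(y)}]\le N^\varepsilon$. Define
$$X=\ln\max\Big\{1,\ N^{-1-\varepsilon}\sum_ye^{\theta c(y)}\Big\},\qquad\Lambda=(1+\varepsilon)\ln N+X.$$
Then $E[e^X]\le2$, and
$$\sum_{y\in\mathcal B_{n'}}e^{\theta c(y)}\le e^\Lambda. \tag{8}$$

*Step 2: late expensive rounds have few children.* Fix $y$. Call round $t$ *expensive* if $c_t(y)=1$. By (8), $c(y)\le\Lambda/\theta$. Hence there are at most $\Lambda/\theta$ expensive rounds, and the other rounds contribute at most $\varepsilon J\Lambda/\theta$ to (7).

Let $t$ be the $j$-th expensive round. The ancestor of $y$ in $\mathcal B_{t-1}$ has at least $m_t(y)$ descendants in $\mathcal B_{n'}$. Each of them shares the first $j-1$ expensive rounds of $y$. So (8) gives $m_t(y)e^{\theta(j-1)}\le e^\Lambda$, and by (6),
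$$a_t(y)\le2\varepsilon+\min\{\ln M,\ \Lambda-\theta(j-1)\}.$$
Bound the minimum by $\ln M$ for $j=1$, and compare the later terms with an integral. Since $\Lambda\ge\ln M$ and $2+J\le5\ln M$,
$$\begin{aligned}\sum_ta_t(y)&\le\frac{\varepsilon(2+J)\Lambda}\theta+\ln M+\frac1\theta\int_0^\Lambda\min\{\ln M,s\}\,ds\\ &\le\ln M+\frac{\ln M}\theta\Big((1+5\varepsilon)\Lambda-\frac12\ln M\Big).\end{aligned}$$
As $(1+5\varepsilon)(1+\varepsilon)\le1+8\varepsilon$, the right side of (7) is at most $\Gamma+(1+5\varepsilon)X\ln M/\theta$. The claim follows because $\Gamma\ge(\frac12+8\varepsilon)\ln N\ln M/\theta$. ■

**Theorem 5** *Consider a $d$-fold product in which the cuts of each factor are exchangeable and $(N,M,D)$-bounded. There is a random variable $X\ge0$, determined by the cuts and satisfying $E[e^X]\le2$, such that for all loss sequences simultaneously Hedge-F has*
$$R_T\le\frac{1}{1-\sqrt\varepsilon}\Big(1+\frac X{\ln N}\Big)\sqrt{\frac{dT\,\Gamma}2}. \tag{9}$$
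*In particular, (9) holds in expectation with $\ln2$ in place of $X$, and with probability at least $1-\delta$ with $\ln(2/\delta)$ in place of $X$. Furthermore, $\Gamma=O(\Psi)$ with an absolute constant, and $\Gamma=(1+o(1))\Psi+\zeta$ as $\kappa\to\infty$.*

**Proof** Fix the epoch $(n,n']=(T_{j+1},T_j]$. Let $w_n$ be the product of the initial masses, and define
$$W_t=\sum_xw_t(x)e^{-\eta\sum_{n<s\le t}l_s(x)},\qquad \hat W_t=\sum_xw_t(x)e^{-\eta\sum_{n<s<t}l_s(x)},$$
where $x$ ranges over the experts of round $t$. We have $W_n\le1$. The children of an expert inherit its losses and together have at most its mass, so $\hat W_t\le W_{t-1}$. By Hoeffding's lemma,
$$\ln\frac{W_t}{\hat W_t}\le-\eta\langle \boldsymbol p_t,\boldsymbol l_t\rangle+\frac{\eta^2}8.$$
Sum over the epoch and bound $W_{n'}$ from below by a single term. For every expert $y$ of round $n'$,
$$\sum_{t=n+1}^{n'}\big(\langle \boldsymbol p_t,\boldsymbol l_t\rangle-l_t(y)\big)\le\frac{\eta n'}8+\frac1\eta\ln\frac1{w_{n'}(y)}\le\sqrt{\frac{d\,T_j\Gamma}2}\Big(1+\frac{X_j}{\ln N}\Big).$$
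Here $X_j$ is the average, over the $d$ factors, of the variables from Lemma 4. Summing over the epochs gives (9) with $X=(1-\sqrt\varepsilon)\sum_j\varepsilon^{j/2}X_j$. Convexity gives $E[e^X]\le2$, whatever the dependence between factors and epochs. Jensen's and Markov's inequalities give the two consequences.

The ratio $\theta/\ln(e+\kappa)$ is positive and continuous for $\kappa\ge\ln2$, and it tends to $1$ as $\kappa\to\infty$. Together with $\zeta\le\ln N$ and $\ln M\le\ln N$, this gives $\Gamma=O(\Psi)$. As $\kappa\to\infty$ we have $\varepsilon\to0$. Since $\kappa\le\ln N$, we also have $\ln M/\Psi\le2\ln(e+\kappa)/\kappa\to0$. This gives the last claim. ■

## 3. Lower Bound

Let $R_T^*(N,M,D)$ be the minimax expected regret for $d=1$ when the cuts are i.i.d. from an unknown distribution $\mu$ and are $(N,M,D)$-bounded. The learner may know $\mathbb B$, and it sees each cut as a map on $\mathbb B$. The adversary knows $\mu$ and may randomize, but does not see future cuts. Put
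$$v(N,M,D)=\liminf_{T\to\infty}\frac{R_T^*(N,M,D)}{\sqrt T}.$$

Let $\gamma(Q)$ be the expected maximum of $Q$ independent standard Gaussians. We use two standard facts (Cesa-Bianchi and Lugosi, 2006, Section 3.7). First, $\gamma(Q)^2\sim2\ln Q$ as $Q\to\infty$. Second, for fixed $Q$ and $\Delta\to\infty$, the expected minimum of $Q$ independent $\mathrm{Bin}(\Delta,\frac12)$ variables is
$$\frac\Delta2-(\gamma(Q)+o(1))\frac{\sqrt\Delta}2. \tag{10}$$

The adversary knows which child of a cell is liable to be cut again. It will make that child a winner, while the losses remain fair coins to the learner. The following coupling does this.

**Lemma 6** *Let $Q$ be a positive integer, and let $p$ be a distribution on $\{0,\dots,M-1\}$ with $p_b\le1/Q$ for all $b\ne0$. There is a pair $(V,\xi)$ such that $V$ has law $p$, the array $\xi\in\{0,1\}^{M\times\Delta}$ is uniform, and, given $V=b\ne0$, the expected sum of row $b$ is at most the expected minimum in (10).*

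**Proof** Let $E_0,\dots,E_{M-1}$ be independent exponential variables of mean one. Choose a nondecreasing $\varphi$ such that $\varphi(E_b)$ has law $\mathrm{Bin}(\Delta,\frac12)$. Independently for each $b$, let row $b$ be uniform among the strings with $\varphi(E_b)$ ones. Then $\xi$ is uniform.

Let $V$ minimize $E_b/p_b$ over the $b$ with $p_b>0$. Then $V$ has law $p$, and given $V=b$, the variable $E_b/p_b$ is exponential of mean one. For $b\neq0$, the conditional law of $E_b$ is therefore stochastically dominated by the minimum of $Q$ independent exponentials of mean one. Apply $\varphi$. ■

### 3.1. From gadgets to regret

A *gadget* with $k$ stages consists of the following.

- A finite set $\Omega$ and cuts $G_1,\dots,G_L$ of $\Omega$. The cuts depend on a random *secret* and always create at most $n_0$ cells.
- Independent uniform indices $I_1,I_2,\ldots\in[L]$, independent of the secret.
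- *Marks* $V_1,\dots,V_k\in\{0,\dots,M-1\}$, where $V_j$ is determined by the secret and $I_1,\dots,I_j$.

We require two properties, for some integers $Q_j\ge2$ and some $s>0$.

**(G1)** For $b\ne0$, we have $\mathbb P(V_j=b\mid G_{I_1},\dots,G_{I_j},V_1,\dots,V_{j-1})\le1/Q_j$. The conditioning is on the maps, not on their indices.

**(G2)** With probability at least $s$, all the marks are nonzero and some $\omega\in\Omega$ has $G_{I_j}(\omega)=V_j$ for every $j\le k$.

The *support* of a cut is the set where it is nonzero. A gadget is *nested* if, for any two of its cuts, the support of one lies in a single nonzero part of the other.

**Lemma 7** *Let $0<\rho<1$ and $K=\lceil(e/\rho)^k/(\rho s)\rceil$. If $f$ is a positive integer with $(1+Kn_0)^f\le N$, then*
$$v(N,M,\log_2N)^2\ge(1-\rho)^3\,\frac f4\sum_{j=1}^k\gamma(Q_j)^2.$$
*If the gadget is nested, the same bound holds for $v(N,M,D)^2$ whenever $D\ge f$.*

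**Proof** *The cuts.* Let $\mathbb B$ be the product of $f$ sets, each the disjoint union of $K$ copies of $\Omega$ and a spare point. Give the $fK$ copies independent secrets. Extend each cut of a copy by zero to the rest of its factor, and apply it to $\mathbb B$ through that factor.

Let $T\ge fKk$. In each round, pick at most one copy, each with probability $k/T$. When a copy is picked for the $j$-th time, reveal its cut $G_{I_j}$. When none is picked, reveal the zero cut. Given the secrets, the cuts are i.i.d. and create at most $(1+Kn_0)^f$ cells. We let the adversary know the picks and indices so far, since it can sample them conditionally on the secrets and the observed cuts.

Suppose the gadget is nested. We claim that two cuts in the same factor are never shattered. This is clear for equal cuts. Otherwise, let $(b,b')$ be the labels of the vector $x$ in the definition of shattering.

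- Suppose the supports are disjoint. If $b=b'=0$, no point disagrees with $x$ on both cuts. If, say, $b\ne0$, then agreement on the first cut forces agreement on the second.
- Suppose the second support lies in one part of the first cut. If $b'\ne0$, then agreement on the second cut forces agreement on the first. If $b'=0$, then disagreement on the second cut determines the first label.

In each case a pattern is missing. So the graph dimension is at most $f$.

*The losses.* Write $\gamma_j=\gamma(Q_j)$. Divide time into $k$ stages. Stage $j$ consists of a waiting period of $\lfloor\rho T/k\rfloor$ rounds, followed by one playing period for each factor, of length
$$\Delta_j=\Big\lfloor\frac{(1-\rho)T\gamma_j^2}{f\sum_i\gamma_i^2}\Big\rfloor.$$

When a copy is picked for the $j$-th time, with $j\le k$, the adversary draws an array $\xi_j$ for it. It applies Lemma 6 to the conditional law of $V_j$ in (G1), with $\Delta=\Delta_j$. It then uses fresh randomness to draw $\xi_j$ conditionally on the actual value of $V_j$.

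During the playing period of a factor in stage $j$, call a copy in that factor *active* if it has been picked exactly $j$ times so far, including the current round. In the $r$-th round of the period, an expert with label $b\ne0$ under the $j$-th cut of an active copy receives entry $(b,r)$ of that copy's array $\xi_j$. Copies in a factor are disjoint, so there is no conflict. All other losses, including those in waiting and leftover rounds, are $\frac12$. These losses are functions of the current cells and use no future cut.

*The learner.* Condition on the whole sequence of picks, which is independent of the gadgets. In each copy, $\xi_1,\dots,\xi_{j-1}$ are generated from the conditioning variables of (G1) and independent randomness. Hence $\xi_j$ is uniform given those variables and the earlier arrays.

From an active copy the learner has seen only $G_{I_1},\dots,G_{I_j}$, parts of earlier arrays, and earlier columns of $\xi_j$. Different copies are independent. So every expert has conditional expected loss $\frac12$ in every round, and the learner's expected total loss is $T/2$.

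*The comparator.* Call a copy *lucky* if it is picked once in every waiting period and at no other time, and the event in (G2) occurs. As $T\to\infty$, the numbers of picks of the copies in disjoint periods converge jointly to independent Poisson variables. In the limit, copies are lucky independently, each with probability at least $s\rho^ke^{-k}$. A factor therefore has a lucky copy with limiting probability at least $1-e^{-1/\rho}\ge1-\rho$.

In each factor, take a point given by (G2) in the first lucky copy, or the spare point if there is no lucky copy. This choice does not depend on the fresh randomness used for the arrays. By Lemma 6, the expected loss of the resulting expert is below $T/2$ by at least
$$(1-\rho-o(1))\,f\sum_j\frac{\gamma_j\sqrt{\Delta_j}}2=\big((1-\rho)^{3/2}-o(1)\big)\frac12\sqrt{Tf\sum_j\gamma_j^2}.$$
This bounds the regret averaged over the secrets. For each learner, some fixed choice of the secrets, and hence of $\mu$, gives at least this expected regret. ■

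### 3.2. Two gadgets

The first gadget has a branch for every order in which its cuts may arrive.

**Lemma 8** *For any integers $2\le Q_1,\dots,Q_k\le M-1$, there is a gadget with $s=e^{-k}$ and $n_0=\sum_jk^jQ_j$.*

**Proof** Let $L=k$. The secret assigns an independent uniform letter $w(i_1,\dots,i_j)\in[Q_j]$ to each nonempty sequence of distinct elements of $[k]$. Let $\Omega$ be the set of pairs $(\sigma,x)$, where $\sigma$ is a permutation of $[k]$ and $x\in\prod_j[Q_j]$. For $i=\sigma(j)$, define
$$G_i(\sigma,x)=\begin{cases}x_j,&\text{if }x_r=w(\sigma(1),\dots,\sigma(r))\text{ for all }r<j,\\0,&\text{otherwise.}\end{cases}$$

Given $(\sigma,x)$, let $j$ be the first position with $x_j\ne w(\sigma(1),\dots,\sigma(j))$, or $j=k$ if there is none. For a fixed secret, all labels of $(\sigma,x)$ are determined by $\sigma(1),\dots,\sigma(j)$ and $x_j$. This gives the bound $n_0$.

Let $V_j=w(I_1,\dots,I_j)$ if these indices are distinct, and $V_j=0$ otherwise. The map $G_i$ depends only on letters of sequences that omit $i$, and the earlier marks use shorter sequences. So, given distinct indices $I_1,\dots,I_j$, the maps $G_{I_1},\dots,G_{I_j}$ and the earlier marks, $V_j$ is uniform on $[Q_j]$. This proves (G1).

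The first $k$ indices are distinct with probability $k!/k^k\ge e^{-k}$. In that case the point $((I_j)_j,(V_j)_j)$ satisfies (G2). ■

The second gadget is nested. It hides both the child that will be cut again and the position of a revealed cut in the chain.

**Lemma 9** *For any $k\ge2$, there is a nested gadget with $Q_j=k(M-1)$, $s=(4k)^{-k}$ and $n_0=2kM$.*

**Proof** Let $L=2k$ and $r_i=3^{2k-i+1}$. Let $\Omega$ be the set of words of length $\sum_ir_i$ over $[M-1]$. The secret consists of a uniform word $w\in\Omega$ and independent uniform variables $U_i\in[r_i]$. Put $h_0=0$ and $h_i=U_1+\dots+U_i$.

Define $G_i(x)=x_{h_i}$ if $x$ agrees with $w$ before position $h_i$, and $G_i(x)=0$ otherwise. The gadget is nested. A nonzero label vector is determined by the position and value of its last nonzero entry, so there are at most $1+2k(M-1)\le n_0$ cells.

Let $V_j=w_{h_j}$ if $I_i=i$ and $U_i>r_i/2$ for all $i\le j$, and let $V_j=0$ otherwise. Then (G2) holds with $\omega=w$.

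For (G1), we may assume that the earlier marks are nonzero, since otherwise $V_j=0$. Condition further on $U_1,\dots,U_{j-1}$, on $h=h_{I_j}$, and on the letters of $w$ before position $\max\{h,h_{j-1}+1\}$. These determine the revealed maps and the earlier marks.

If $h-h_{j-1}\notin(r_j/2,r_j]$, then $V_j=0$. Otherwise $I_j\ge j$. For each $i\ge j$ we have $0\le U_{j+1}+\dots+U_i<r_j/2$, so $h_i-h_{j-1}$ takes the observed value with probability exactly $1/r_j$. Hence $I_j$ is conditionally uniform on $\{j,\dots,2k\}$, and equals $j$ with probability at most $1/k$. The letter $w_h$ is independent of this and uniform on $[M-1]$. This proves (G1). ■

**Theorem 10** *Along any sequence of triples $(N,M,D)$, we have $v^2\ge(1-o(1))\Psi/2$ in each of the following cases:*

*(a) $\kappa\to\infty$ and $\ln M=o(\ln N)$;*

*(b) $D=\log_2N$ and $M\to\infty$.*

*In addition, $v^2\ge c\,\Psi$ for all triples, with an absolute constant $c>0$.*

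**Proof** In (a) and (b), we fix a small $\rho>0$ and let it tend to zero at the end.

(a) Put
$$f=\max\Big\{1,\Big\lfloor\frac{\ln N}{\kappa\ln\kappa}\Big\rfloor\Big\},\qquad\nu=\frac{\ln N}f,\qquad k=\Big\lfloor\frac{(1-\rho)\nu}{\ln\nu}\Big\rfloor.$$
For large $\kappa$ we have $f\le D$. Either $\kappa\ln\kappa\le\nu\le2\kappa\ln\kappa$, or $\kappa\le\nu=\ln N\le\kappa\ln\kappa$. In both cases $\ln M=o(\nu)$ and $\ln k\sim\ln\nu\sim\ln\kappa$. For the gadget of Lemma 9, eventually
$$\ln(1+Kn_0)\le k\ln k+O(k)+\ln M\le\nu.$$
Lemma 7 now gives
$$v^2\ge\big((1-\rho)^3-o(1)\big)\frac{fk}2\ln\big(k(M-1)\big)\ge\big((1-\rho)^4-o(1)\big)\frac{\ln N}2\Big(1+\frac{\ln M}{\ln\kappa}\Big),$$
which proves (a).

(b) Here $\kappa=\ln M$. Passing to subsequences, assume that $\ln M/\ln N\to\alpha\in[0,1]$. The case $\alpha=0$ is covered by (a). If $\alpha>0$, then
$$\Psi\sim\Big(\alpha-\frac{\alpha^2}2\Big)\frac{\ln^2N}{\ln\ln N}.$$
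Use Lemma 8 with
$$k=\Big\lfloor\frac{(1-2\rho)\ln N}{\ln\ln N}\Big\rfloor,\qquad Q_j=\min\big\{M-1,\ \lfloor N^{1-\rho}k^{-j}\rfloor\big\}.$$
Since $k^k\le N^{1-2\rho}$, we have $\min_jQ_j\to\infty$. Also $n_0\le kN^{1-\rho}$ and $K=N^{o(1)}$, so Lemma 7 eventually applies with $f=1$. Since $\ln k\sim\ln\ln N$, a Riemann sum gives
$$\sum_j\ln Q_j\sim\frac{\ln^2N}{\ln\ln N}\int_0^{1-2\rho}\min\{\alpha,\ 1-\rho-z\}\,dz.$$
As $\rho\to0$, the integral tends to $\alpha-\alpha^2/2$. This proves (b).

For the last claim, first take $\mathbb B=[N]$ and let each cut be the indicator of a uniform point. These cuts are $(N,2,1)$-bounded. Give loss $\frac12$ until all $N$ cuts have appeared, and independent fair coins afterwards. By (10), $v\ge\gamma(N)/2$, so $v^2\ge c'\ln N$ for an absolute $c'>0$.

Now suppose that $\lambda=v^2/\Psi\to0$ along some sequence. Then $\Psi/\ln N\to\infty$. Hence $M\to\infty$ and $\Psi\le(1+o(1))\ln N\ln M/\ln(e+\kappa)$. Put
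$$M'=\Big\lceil\exp\max\big\{\sqrt\lambda\,\ln M,\ \sqrt{\ln M}\big\}\Big\rceil.$$
Eventually $M'\le M$. The triples $(N,M',D)$ satisfy (a), and their value of $\kappa$ is no larger than that of $(N,M,D)$. Therefore
$$v^2\ge v(N,M',D)^2\ge\Big(\frac12-o(1)\Big)\frac{\ln N\ln M'}{\ln(e+\kappa)}\ge\Big(\frac12-o(1)\Big)\sqrt\lambda\,\Psi.$$
This contradicts $\lambda\to0$. ■

## 4. The Minimax Regret

Let $\bar v(N,M,D)=\sup_TR_T^*(N,M,D)/\sqrt T$.

**Theorem 11** *There are absolute constants $c,C>0$ such that, for all $2\le M\le N$ and $1\le D\le\log_2N$,*
$$c\sqrt\Psi\le v\le\bar v\le C\sqrt\Psi.$$
*Both $v$ and $\bar v$ equal $(1+o(1))\sqrt{\Psi/2}$ along any sequence of triples that satisfies one of the following:*

*(i) $D=\log_2N$ and $M\to\infty$;*

*(ii) $D\ln\ln N=o(\ln N)$ and $\ln M=o(\ln N)$;*

*(iii) $M=2$ and $D=o(\ln N)$.*

**Proof** The lower bounds are Theorem 10. The upper bounds follow from Theorem 5 with $d=1$, once we check that $\kappa\to\infty$ and $\zeta=o(\Psi)$ in each case. In (i), $\kappa=\ln M$ and $\zeta\le\ln N=o(\Psi)$. In (ii) and (iii), $\kappa\ge\ln N/D\to\infty$ and $\zeta=o(\ln N)$. ■

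Substituting into (1) gives the table in Section 1. Its first row is case (i) with $M=N$. Outside these three cases, the theorem determines the minimax regret only up to a constant factor.

**Remark** The second term of $\Psi$ is caused entirely by not knowing $\mu$. If $\mu$ is known, run one epoch of Hedge with
$$w_t(y)=\frac1N\,E\big[\text{number of descendants of }y\text{ in }\mathcal B_T\mid C_1,\dots,C_t\big].$$
Then $w_0\le1$ and $w_T=1/N$. Against an adversary that sees no future cut, the conditional mean of $\hat W_t$ given the first $t-1$ rounds is $W_{t-1}$. So $E[\ln(\hat W_t/W_{t-1})]\le0$. With $\eta=\sqrt{8\ln N/T}$, the proof of Theorem 5 then gives $E[R_T]\le\sqrt{(T/2)\ln N}$ for every $M$ and $D$.

## 5. Applications

**Corollary 12** *Hedge-F has the following guarantees as $T\to\infty$.*

*(a) Suppose each round cuts a subset of $\mathbb R^d$ along the axis-parallel hyperplanes through a point, and the points are exchangeable. Then, uniformly in $d$ and in the law of the points,*
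$$E[R_T]\le(1+o(1))\sqrt{(dT/2)\ln T}.$$
*With probability at least $1-\delta$, the regret is at most $1+\ln(2/\delta)/\ln T$ times this bound.*

*(b) For fixed $d$, the same bounds hold if each round brings $d$ arbitrary hyperplanes, provided that the sequence of these $d$-tuples is exchangeable.*

*(c) If each round brings one arbitrary hyperplane of $\mathbb R^r$, the hyperplanes are exchangeable, and $r=o(T)$, then*
$$E[R_T]\le(1+o(1))\sqrt{(rT/2)\ln(T/r)}.$$

**Proof** For (a), apply Theorem 5 to $d$ factors with $(N,M,D)=(T+1,2,1)$. Then $\kappa=\ln(T+1)$ and $\Gamma\sim\ln T$.

For the other parts, recall that $n$ halfspaces divide $\mathbb R^r$ into at most $\sum_{i\le r}\binom ni$ cells.

For (b), use a single factor with $M=2^d$ and $N=\lfloor(eT)^d\rfloor$. Any $k$ rounds create at most $(ek)^d$ cells, so we may take $D$ to depend only on $d$. Hence $\kappa\to\infty$, $\zeta=O(\ln\ln T)$ and $\Gamma\sim d\ln T$.

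For (c), use a single factor with $(N,M,D)=(\lfloor(eT/r)^r\rfloor,2,r)$. Then $\kappa\to\infty$ and $\Gamma\sim r\ln(T/r)$. ■

In the original model, part (a) replaces $2^d$ by $d$ and allows atoms and dependent coordinates. With $\delta=T^{-c}$, it also removes a factor $\ln T$ from the high-probability bound of Datta et al. (2025). Part (b) shows that, for fixed $d$, the same leading constant holds without the axis-parallel structure.
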